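# What a Structured Critic Learns When the Value Function Is Not Concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured actor-critic method (S-AC) of Wang and Jiang forces its estimate of an inventory value function to be concave, because the optimal value function is concave. Its critic, however, observes the value of the *current* policy, which need not be. We determine what the critic learns in that case. For arbitrary mean slopes, the projected critic converges almost surely to a deterministic limit, which depends on the noise distribution. When noise dominates, the limit is a weighted isotonic regression with explicit weights. Symmetric noise gives the *squares* of the sampling probabilities, and skewed noise can give weights that grow *exponentially* with the inventory level. We deduce the limit of S-AC, with or without state aggregation. On a two-period problem with capacity $R$, aggregated S-AC earns a fraction $1/R$ of the optimal value, while the same algorithm without its projection earns $1-O(\log R/R)$. Without aggregation, we show that the projection creates no suboptimal equilibria, even over an infinite horizon.

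## 1 Introduction

An inventory planner who learns from simulation often knows the shape of the answer in advance. Wang and Jiang (2018) exploit this in a model of replenishing and dispensing medical supplies. Their actor is a basestock policy, and their critic is a list of marginal values, or slopes. After each update, slopes that are out of order are reset to the value just computed. This operation is known as *leveling*.

Leveling is usually combined with value iteration, where the Bellman operator keeps the target concave. S-AC combines it with policy evaluation, which gives no such protection.

**Example 1 (A basestock level that is too low).** Suppose next month's policy orders up to $l$. Each of the first $l$ units carried over saves its purchase price. Unit $l+1$ instead adds to next month's supply. If $l$ is too low, that unit is worth more than its price, so the slopes jump upward at $l+1$.

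**Example 2 (Aggregation).** For their naloxone case study, Wang and Jiang share one basestock level among a cluster of information states. The shared level may be too low for the states that follow a particular history. The defect of Example 1 then persists however long the algorithm runs.

We therefore ask: *what does leveling converge to when the true slopes are out of order, and what does the actor do with the result?* One might expect the least-squares isotonic regression. Under uniform sampling, that would replace the value function by its least concave majorant and preserve its maximizer. This guess is wrong.

**Our Results.**

- For any mean slopes, bounded noise and positive sampling probabilities, leveling converges almost surely. The limit is characterized by the speeds of a system of random walks (Theorem 1). The resulting basestock level is always a local maximizer of the true value.
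- We compute the limit explicitly in the high-noise regime (Theorem 2). For example, centered noise with values $2$ and $-1$ gives slope $z$ the weight $\big((1+\sqrt3)/2\big)^z$ under uniform sampling.
- We identify the limit of S-AC, including its aggregated version (Theorem 3), and show that leveling can destroy almost all the value of the learned policy (Theorem 4).
- In the discounted model without aggregation, every policy that is greedy for its own leveled critic is optimal (Theorem 5).

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 studies the random walks, Section 5 the critic, and Section 6 the full algorithm. Longer proofs are in the appendix.

## 2 Literature Review

Leveling is due to Topaloglu and Powell (2003), who prove convergence when the mean slopes are ordered. Nascimento and Powell (2009) extend it to a multistage problem, and Jiang and Powell (2015) to partially ordered state spaces. Kunnumkal and Topaloglu (2010) study a max-norm projection, also for ordered means. Wang and Jiang (2018) analyze each critic once the later policies have become optimal, so their target is again ordered. They give no convergence theorem under aggregation. We know of no earlier result on the limit of leveling for an unordered target.

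The Euclidean projection of Powell et al. (2004) is easier to understand. It yields projected stochastic gradient descent on a strongly convex quadratic. Its limit is therefore the isotonic regression weighted by the sampling probabilities, whatever the target (Kushner and Yin, 2003). See Robertson et al. (1988) for isotonic regression.

The closest probabilistic work concerns ordered particles that separate into clouds. Malyshev et al. (2022) find the cloud speeds for nearest-neighbor exclusion, using Jackson networks. Menshikov et al. (2025) describe clouds with elastic collisions through a concave majorant. Our particles have general bounded jumps and can push many others at once, so we argue without a product-form stationary law. Geometric weights are familiar for Brownian particles with asymmetric collisions (Karatzas et al., 2016; Sasamoto and Spohn, 2015). There the asymmetry is a model parameter, whereas here it must be derived from the noise.

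We borrow three techniques: subadditivity for monotone homogeneous recursions (Baccelli and Foss, 1995), perturbed test functions (Kushner and Yin, 2003), and the idea that reflection at corners is negligible (Reiman and Williams, 1988).

## 3 Model Formulation

### 3.1 The Inventory MDP

We use the upper-level model of Wang and Jiang. Inventory lies in $\{0,\dots,R\}$, and the information state $W_t$ is an exogenous finite Markov chain. In state $w$, the planner orders up to $z$ at unit price $c_w$ and then dispenses down to $z'\le z$. This earns $U_w(z-z',\Xi)$, which is concave in its first argument. Here $\Xi$ is the finite-valued attribute of the first arriving point-of-dispensing. We write $\bar U_w$ for the expected utility and $h$ for the holding cost.

A policy consists of basestock levels $l_t(w)$ and dispense-down-to rules $\pi_t(z,w)$. Its postdecision values satisfy

$$V_t^{\rm rep}(z,w)=-c_wz+\bar U_w\big(z-\pi_t(z,w)\big)+V_t^{\rm dis}\big(\pi_t(z,w),w\big),\tag{1}$$

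$$V_t^{\rm dis}(z,w)=\mathbf E_w\big[(c_{W'}-h)z+V_{t+1}^{\rm rep}(\max\{z,l_{t+1}(W')\},W')\big],$$

where $W'=W_{t+1}$. In the last period, $V^{\rm dis}$ is minus a linear disposal cost. Writing $v(z)=V(z)-V(z-1)$ for the slopes, we get

$$v_t^{\rm dis}(z,w)=\mathbf E_w\big[c_{W'}-h+\mathbf 1\{z>l_{t+1}(W')\}\,v_{t+1}^{\rm rep}(z,W')\big].\tag{2}$$

### 3.2 The Critic and the Actor

Let $\mathcal C=\{x\in\mathbb R^R:x(1)\ge\dots\ge x(R)\}$. We call $1,\dots,R$ *sites*. For $x\in\mathcal C$, the leveling map writes the value $a$ at site $z$ and restores the order:

$$\Pi_z(x,a)(j)=\begin{cases}\max\{x(j),a\},&j<z,\\ a,&j=z,\\ \min\{x(j),a\},&j>z.\end{cases}$$

The intercept $V(0)$ does not affect decisions, and we leave it out of the projection.

S-AC keeps one vector of slopes for each period, information state and type of decision. It picks a site $Z_k$ and simulates the current policy from levels $Z_k$ and $Z_k-1$ with the same random numbers. With $\hat v_k$ the difference of the returns, it sets

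$$x_k=\Pi_{Z_k}\big(x_{k-1},\,(1-\alpha_k)x_{k-1}(Z_k)+\alpha_k\hat v_k\big).\tag{3}$$

We write $Z_k=0$ when this critic is not updated.

The actor keeps running averages of maximizers and rounds them before use. For replenishment, it averages the maximizer of $\sum_{j\le z}x^{\rm rep}(j)$. For dispensing, it averages

$$\arg\max_{z'\le z}\Big\{U_w(z-z',\Xi)+\sum_{j\le z'}x^{\rm dis}(j)\Big\}\tag{4}$$

at the sampled $\Xi$. The aggregated version shares one actor and one pair of critics within each cell of a partition of the information states.

Sections 4 and 5 study (3) for a fixed policy.

**Assumption 1.** The pairs $(Z_k,\hat v_k)$ are i.i.d., $\hat v_k$ is bounded, and $p_z=\mathbf P(Z_k=z)>0$ for every site. The stepsizes $\alpha_k\in(0,1]$ are deterministic, with $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\alpha_{k+1}/\alpha_k\to1$.

No order is assumed on the means $v(z)=\mathbf E[\hat v_k\mid Z_k=z]$.

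## 4 Structural Properties

To decide whether a slope estimate ends up above a number $s$, we hold the value $s$ fixed inside the update and watch where the sites drift.

**Definition 1 (Pushing walk).** The pushing walk at level $s$ starts from $y_0=0$ and follows

$$y_k=\Pi_{Z_k}\big(y_{k-1},\,y_{k-1}(Z_k)+\hat v_k-s\big).$$

For an interval $I$ of sites, $y^I$ denotes the same walk on $I$ alone, ignoring steps with $Z_k\notin I$.

Two properties follow from the definition of $\Pi_z$.

- **(M1)** The map $\Pi_z$ is nondecreasing and nonexpansive in $(x,a)$ for the max norm. It commutes with increasing affine changes of scale.
- **(M2)** An update can only raise sites to its left and lower sites to its right. Hence $y^P\le y^I$ on any initial segment $P$ of $I$, and $y^Q\ge y^I$ on any final segment $Q$.

By (M1), $\max y_k^I$ is subadditive and $\min y_k^I$ is superadditive. Kingman's subadditive ergodic theorem gives deterministic limits

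$$\chi^+(I)=\lim_k \frac{\max y_k^I}{k},\qquad \chi^-(I)=\lim_k \frac{\min y_k^I}{k},$$

almost surely and in mean. The middle coordinates need a further argument.

**Proposition 1.** *Under Assumption 1, the following hold.*

1. *For each site $j$, the ratio $y_k(j)/k$ converges almost surely to*
$$\chi_j(s)=\min_{a\le j}\chi^+([a,R])=\max_{b\ge j}\chi^-([1,b]).\tag{5}$$
2. *The function $\chi_j$ is continuous and strictly decreasing, with a unique zero $\Lambda(j)$. Moreover $\Lambda\in\mathcal C$.*
3. *Let $z=\#\{j:\Lambda(j)>s\}$. Then $v(z)>s$ if $z\ge1$, and $v(z+1)\le s$ if $z<R$. Consequently,*
$$\min_{i\le j}v(i)\le\Lambda(j)\le\max_{i\ge j}v(i).\tag{6}$$

*Proof.* See Appendix A.1. ∎

## 5 The Limit of the Critic

### 5.1 Convergence Analysis

**Theorem 1.** *Under Assumption 1, with probability one, every sequence in $\mathcal C$ that satisfies (3) for all large $k$ converges to $\Lambda$.*

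*Sketch of Proof.* If $s>\Lambda(j)$, then by (5) some final segment containing $j$ has negative top speed at level $s$. Comparison with that segment drives $x_k(j)$ down to $s$. The other half of (5) gives the lower bound. Details are in Appendix A.2. ∎

The limit does not depend on the stepsizes or the starting point. If $v\in\mathcal C$, then (6) gives $\Lambda=v$, the classical conclusion. Part 3 with $s=0$ shows that the greedy basestock level is a local maximizer of the true value function. The next result determines which one, when noise dominates.

### 5.2 The High-Noise Limit

Suppose that

$$\hat v_k=\varepsilon f(Z_k)+\xi_k,\tag{7}$$

where $f\in\mathbb R^R$ and the law of $(Z_k,\xi_k)$ does not depend on $\varepsilon$. Given $Z_k=z$, the noise is bounded, with mean zero and positive variance. Its law may vary with $z$. Denote the limit of the critic by $\Lambda^\varepsilon$. By (M1), $\Lambda^\varepsilon/\varepsilon$ is also the limit for the fixed target $f$ with noise $\xi_k/\varepsilon$.

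For $j<R$, define

$$X_k=\xi_k\big(\mathbf 1\{Z_k=j+1\}-\mathbf 1\{Z_k=j\}\big).$$

Let $\nu$ be the first time that $X_1+\dots+X_k>0$, and let $H$ be the sum at that time. Thus $H$ is the size of the first order violation between two initially tied sites. Set

$$\kappa_j=\frac{\mathbf E[H;\,Z_\nu=j+1]}{\mathbf E[H;\,Z_\nu=j]}\in(0,\infty),\qquad \omega_z=p_z\prod_{j<z}\kappa_j.\tag{8}$$

Let ${\rm Iso}_\omega f$ be the minimizer of $\sum_z\omega_z(x(z)-f(z))^2$ over $\mathcal C$.

**Theorem 2.** *Under (7), $\Lambda^\varepsilon/\varepsilon\to{\rm Iso}_\omega f$ as $\varepsilon\downarrow0$. Moreover, for each $s$ and all sufficiently small $\varepsilon$, the number $\#\{j:\Lambda^\varepsilon(j)>\varepsilon s\}$ maximizes*

$$F_s(z)=\sum_{j\le z}\omega_j\big(f(j)-s\big),\qquad 0\le z\le R.$$

*Sketch of Proof.* Pushes occur at rate $O(\varepsilon)$, and those involving three nearby sites occur at rate $o(\varepsilon)$. The remaining pushes between $j$ and $j+1$ are divided between upward and downward in the ratio $\kappa_j$. The products in (8) make them cancel. Details are in Appendix A.3. ∎

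**Corollary 1.** *Suppose the noise has the same law at every site.*

1. *If the noise is symmetric, then $\omega_z\propto p_z^2$.*
2. *If sampling is uniform, then $\omega_z\propto\kappa^z$, where $\kappa$ depends only on the noise law. For centered noise on $\{n,-1\}$ with integer $n\ge2$, we have $\kappa>1$, and $\kappa\to\infty$ as $n\to\infty$. For $n=2$, $\kappa=(1+\sqrt3)/2$.*
3. *For every target $v$, each bound in (6) can be approached arbitrarily closely under uniform sampling by a choice of noise.*
4. *Let sampling be uniform, $\kappa>1$, and $f(z)=\varphi(z/R)$ with $\varphi$ continuous on $[0,1]$. Then, as $R\to\infty$,*
$$\max_j\Big|{\rm Iso}_\omega f(j)-\max_{u\ge j/R}\varphi(u)\Big|\to0.$$

*Proof.* See Appendix A.4. ∎

In the setting of part 4, the critic learns a running maximum of the slopes. The actor then orders up to the last local maximum of the value, however poor it is.

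## 6 Consequences for the Structured Actor-Critic Method

### 6.1 The Limit of the Algorithm

**Assumption 2 (Exploring starts).** The sampled information states, sites and simulation inputs are i.i.d. across iterations. Every site of every critic has positive probability. All stepsize sequences are as in Assumption 1.

Define a candidate limit backward in time, separately in each cell. Given the policy after period $t$:

- Let $\Lambda_t^{\rm dis}$ be the limit in Theorem 1 for the observations that this policy generates.
- Let $\bar\pi_t$ be the mean of (4) with $x^{\rm dis}=\Lambda_t^{\rm dis}$, and let $\pi_t$ be its rounding.
- Let $\Lambda_t^{\rm rep}$ be the limit in Theorem 1 under $\pi_t$ and the later policy, and set $l_t=\#\{j:\Lambda_t^{\rm rep}(j)>0\}$.

**Theorem 3.** *Suppose Assumption 2 holds and this recursion has no ties: the maximizers in (4) are unique, no $\bar\pi_t$ is a half-integer, and no entry of $\Lambda_t^{\rm rep}$ is zero. Then S-AC, with or without aggregation, converges almost surely to $(\Lambda^{\rm dis},\bar\pi,\Lambda^{\rm rep},l)$.*

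*Proof.* We induct backward over the decisions. Suppose the rounded actors for all later decisions are eventually constant. The current critic's observations then eventually agree with an i.i.d. sequence, so Theorem 1 applies. There are finitely many maximization problems, and none has a tie. The observed maximizers therefore eventually equal those computed from the limiting critic. Their Robbins–Monro average converges to their mean. This mean is not a half-integer, so the rounded actor is eventually constant. ∎

**Remark 1.** A mean of maximizers need not maximize the mean. Let $R=1$, and let a stored unit be worth $2$. Let a dispensed unit be worth $10$ with probability $0.4$ and $1$ otherwise, according to $\Xi$. Dispensing is optimal, but $\bar\pi=0.6$, so the unit is stored. The optimality theorem of Wang and Jiang therefore needs $\bar U_w$ in (4), in place of the sampled utility printed in their Algorithm 1. The failure below is unrelated, since its utilities do not depend on $\Xi$.

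### 6.2 Case Study: A Small Aggregation Error

**Theorem 4.** *Let $R\ge10$, $\kappa=(1+\sqrt3)/2$ and $m=\lceil\log_\kappa R\rceil$. There is a two-period problem with concave utilities, five information states and three cells, and an initial state, with the following property. Under Assumption 2 with uniformly sampled sites, the limiting policy earns the following fraction of the (positive) optimal value:*

| Projection | Fraction earned |
|---|---|
| Leveling (S-AC) | $1/R$ |
| Euclidean, or none | $1-m/R$ |

*Proof.* There are no holding or disposal costs. Period 0 has two equally likely states $w_0$ and $w_0'$, each in its own cell. Their prices are $10+(1-1/R)\varepsilon$ and $20$, and both have marginal utility $2$. The three states of period 1 form one cell.

- From $w_0$, the next price is $10+\xi$, where $\xi=2$ with probability $1/3$ and $\xi=-1$ otherwise. Each dispensed unit then earns $10+\xi+\varepsilon$.
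- From $w_0'$, the next state is $w^*$, with price $10$. The first $R-m$ units earn $10+\varepsilon$ each, and the others earn $1$.

We follow the recursion of Theorem 3 for small $\varepsilon$. In period 1, everything is dispensed. The mean replenishment slopes are $\varepsilon$ up to site $R-m$ and a negative constant afterward. This holds whether simulations start from the sampled state or from $w^*$ as the cell's representative. These slopes are ordered, so all three methods learn $l_1=R-m$.

In state $w_0$, the observed value of the $z$th stored unit is $10+\xi+\varepsilon\mathbf 1\{z>R-m\}$. All three methods therefore learn to store everything. The replenishment observations then have the form (7), with

$$f(z)=\frac1R-\mathbf 1\{z\le R-m\}.$$

Starting empty in $w_0$ and ordering $z$ units earns $\varepsilon(R-m)+\varepsilon\sum_{j\le z}f(j)$. The optimal policy waits and orders $R$ units in period 1, earning $\varepsilon R$.

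Since $R-m\ge2$, the sum $\sum_{j\le z}f(j)$ is negative for every $z\ge1$. The unprojected and Euclidean critics thus select $z=0$, which earns $\varepsilon(R-m)$.

For leveling, Corollary 1 gives the weights $\kappa^z$. The function $F_0$ first decreases and then increases, and

$$F_0(R)\propto\frac1R\sum_{z\le R}\kappa^z-\sum_{z\le R-m}\kappa^z>\Big(\frac1R-\kappa^{-m}\Big)\sum_{z\le R}\kappa^z\ge0.$$

Its unique maximizer is $R$. By Theorem 2, for sufficiently small $\varepsilon$ the actor orders $R$ units, which earns $\varepsilon$. ∎

### 6.3 No False Equilibria Without Aggregation

Consider the stationary infinite-horizon model with discount factor $\gamma\in(0,1)$. Time indices disappear, and the right side of (2) is multiplied by $\gamma$. Backward induction is no longer available. One might fear that a poor policy could distort its critic so as to confirm itself.

Call a policy an *equilibrium* if it is greedy for the limits $\Lambda^{\rm rep},\Lambda^{\rm dis}$ of its own critics. Greedy decisions use the expected utility and the smallest maximizer. The sampling probabilities may depend on the policy.

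**Theorem 5.** *Without aggregation, every equilibrium is optimal, for every $\gamma<1$.*

*Proof.* For each type of slope, put

$$\Delta=\max_w\max_{z\le z'}\big(v(z',w)-v(z,w)\big)\ge0.$$

By (6), $|\Lambda-v|\le\Delta$ in every coordinate.

If $z>l(w)$, then $\Lambda^{\rm rep}(z,w)\le0$, so $v^{\rm rep}(z,w)\le\Delta^{\rm rep}$. The sequence $\mathbf 1\{z>l(w)\}v^{\rm rep}(z,w)$ therefore rises by at most $\Delta^{\rm rep}$ between any two sites. By (2), $\Delta^{\rm dis}\le\gamma\Delta^{\rm rep}$.

Next, merge the marginal expected utilities and the entries of $\Lambda^{\rm dis}(\cdot,w)$ into one list $q_1\ge q_2\ge\cdots$, placing utilities first in ties. The greedy rule dispenses unit $z$ if $q_z$ is a utility and stores it otherwise. By (1), a dispensed unit has $v^{\rm rep}(z,w)+c_w=q_z$. A stored unit has

$$v^{\rm rep}(z,w)+c_w=v^{\rm dis}(\pi(z,w),w),$$

which is within $\Delta^{\rm dis}$ of $q_z$.

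Take $z<z'$. If at most one of these units is stored, then $v^{\rm rep}(z',w)-v^{\rm rep}(z,w)\le\Delta^{\rm dis}$ because $q_{z'}\le q_z$. If both are stored, the same bound holds because $\pi(z,w)<\pi(z',w)$. Hence

$$\Delta^{\rm rep}\le\Delta^{\rm dis}\le\gamma\Delta^{\rm rep}.$$

Both quantities vanish, so $\Lambda=v$. The policy is greedy for its true value and is therefore optimal. ∎

## 7 Conclusions

Leveling has a well-defined limit for every target, but outside the concave case the noise helps to determine it. In the exact inventory model, this cannot create a false equilibrium. Under aggregation, it can turn a small modeling error into an almost total loss. The Euclidean projection, whose limit depends only on the means and sampling probabilities, avoids this effect.

Our explicit weights are proved only as $\varepsilon\to0$ with $R$ fixed. Theorem 3 assumes exploring starts and does not cover sampling that adapts to the actor. Theorem 5 describes equilibria and does not assert that the discounted algorithm converges to one.

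## Appendix A: Proofs

### A.1 Proof of Proposition 1

**Lemma 1.** *For every interval $I$,*

$$\chi^+(I)=\max_P\chi^-(P),\qquad \chi^-(I)=\min_Q\chi^+(Q),$$

*where $P$ and $Q$ range over the nonempty initial and final segments of $I$, including $I$ itself.*

*Proof.* Reversing the sites and changing signs exchanges the two identities, so we prove the first. By (M2), $\chi^+(I)\ge\chi^+(P)\ge\chi^-(P)$.

For the converse, we induct on $|I|$. If $\chi^+(I)=\chi^-(I)$, take $P=I$. Otherwise, the largest gap between neighboring coordinates of $y_k^I$ tends to infinity almost surely.

Let $K$ bound $|\hat v_k-s|$ and fix $M$. Each coordinate moves by at most $K$ per step. If some gap exceeds $2MK$ at time $iM$, the initial segment before the first such gap evolves on its own for $M$ steps. By (M1), the conditional mean increase of $\max y^I$ during these steps is at most $\max_{P\ne I}\mathbf E\max y_M^P$.

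Such a gap exists with probability tending to one, and the increase is always at most $MK$. Averaging over $i$ gives

$$M\chi^+(I)\le\max_{P\ne I}\mathbf E\max y_M^P.$$

Letting $M\to\infty$ gives $\chi^+(I)\le\max_{P\ne I}\chi^+(P)$, and the induction hypothesis applies. ∎

**Part 1.** For $a\le j\le b$, (M2) gives

$$\min y_k^{[1,b]}\le y_k(j)\le\max y_k^{[a,R]}.$$

Put $c=\min_{a\le j}\chi^+([a,R])$. It suffices to find $b\ge j$ with $\chi^-([1,b])\ge c$.

By Lemma 1, some $b\ge1$ satisfies this inequality. Take the largest, and suppose $b<j$. Then $\chi^+([b+1,R])\ge c$, so Lemma 1 gives $b'>b$ with $\chi^-([b+1,b'])\ge c$. Every final segment $[a,b']$ of $[1,b']$ now has top speed at least $c$:

- If $a>b$, then $\chi^+([a,b'])\ge\chi^-([b+1,b'])\ge c$.
- If $a\le b$, then $\chi^+([a,b'])\ge\chi^+([a,b])\ge\chi^-([1,b])\ge c$.

Lemma 1 gives $\chi^-([1,b'])\ge c$, contradicting the choice of $b$.

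**Part 2.** Couple the walks $y,y'$ at levels $s$ and $s+\delta$, with $\delta>0$. By (M1), $0\le y_k-y'_k\le k\delta$.

Divide time into rounds, each ending once every site has been sampled. Suppose $y-y'\ge d$ in all coordinates at the start of a round. This bound persists, so each newly written value differs between the walks by at least $d+\delta$. A site with difference at least $d+\delta$ keeps that property under maxima and minima with such values. Thus $y-y'\ge d+\delta$ at the end of the round. If $\mu$ is the mean length of a round, then

$$\delta/\mu\le\chi_j(s)-\chi_j(s+\delta)\le\delta.$$

This gives continuity, strict monotonicity and a unique zero. The zeros are ordered because $\chi_1\ge\dots\ge\chi_R$.

**Part 3.** Exactly the sites $1,\dots,z$ have positive speed at level $s$. If $z\ge1$, site $z$ is eventually never pushed upward, since either $z=R$ or its gap to site $z+1$ diverges. The strong law then gives

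$$0<\chi_z(s)\le p_z(v(z)-s).$$

If $z<R$, site $z+1$ is eventually never pushed downward, so

$$0\ge\chi_{z+1}(s)\ge p_{z+1}(v(z+1)-s).$$

For $s<\Lambda(j)$ we have $z\ge j$, which gives the upper bound in (6). For $s=\Lambda(j)$ we have $z<j$, which gives the lower bound. ∎

### A.2 Proof of Theorem 1

Fix a site $j$ and a rational $s>\Lambda(j)$. By (5), there are $a\le j$ and $M$ such that $\mathbf E\max y_M^{[a,R]}<0$ at level $s$. Let $Y_i$ be the copy of $\max y_M^{[a,R]}$ built from inputs $iM+1,\dots,(i+1)M$. These variables are bounded and i.i.d. Hence $\sum_i\alpha_{iM}(Y_i-\mathbf EY_i)$ converges almost surely. We work on this event, for all $j$ and rational $s$ at once.

Any sequence that eventually satisfies (3) is bounded. Put $u_i=\max\{s,x_{iM}(a)\}$. The update (3) is nondecreasing in $x_{k-1}$, and updates to the left of $a$ only lower the sites in $[a,R]$. During block $i$, those sites are therefore dominated by the recursion on $[a,R]$ alone, started from the constant $u_i$.

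The dominating recursion stays within $O(\alpha_{iM})$ of $u_i\ge s$. Its increment at the sampled site is thus at most $\alpha_{iM}(\hat v_k-s)+o(\alpha_{iM})$. By (M1), there are $\delta_i\to0$ such that, for large $i$,

$$u_{i+1}\le\max\{s,\;u_i+\alpha_{iM}(Y_i+\delta_i)\}.$$

Let $T_i=\sum_{1\le l<i}\alpha_{lM}(Y_l+\delta_l)$. Since $\sum_l\alpha_{lM}=\infty$, this is the sum of a convergent sequence and one that eventually decreases to $-\infty$. Iterating from a large $i_0$ gives

$$u_i\le\max\Big\{u_{i_0}+T_i-T_{i_0},\;s+\max_{i_0<l\le i}(T_i-T_l)\Big\}.$$

Let $i\to\infty$ and then $i_0\to\infty$. We obtain $\limsup u_i\le s$. Movement within a block tends to zero and $x_k(j)\le x_k(a)$, so $\limsup x_k(j)\le\Lambda(j)$. The symmetric argument, using the last expression in (5), gives $\liminf x_k(j)\ge\Lambda(j)$. ∎

### A.3 Proof of Theorem 2

Fix $s$ and consider the pushing walk at level $\varepsilon s$. Its increments are $\eta_k=\xi_k+\varepsilon(f(Z_k)-s)$. Write $\chi_j$ for its speeds. Choose $K\ge1$ bounding $|\xi_k|$ and $|\eta_k|$ for all small $\varepsilon$. Positive constants $c,C$ do not depend on $\varepsilon$, and depend on the parameters $r,m$ below only when subscripted.

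Write $g_j=y(j)-y(j+1)$ for the gaps, and $S_I=y(a)-y(b)$ for the width of $I=[a,b]$. For a bounded process $\zeta$, let $\langle\zeta\rangle$ be the limit of $N^{-1}\sum_{k\le N}\mathbf E\zeta_k$ along a fixed free ultrafilter. This average is linear, positive and unchanged by time shifts. We identify events with their indicators.

Let $a_k(j),d_k(j)\in[0,K]$ be the upward and downward displacements of site $j$ caused by an update at another site. With $A_j=\langle a(j)\rangle$ and $D_j=\langle d(j)\rangle$,

$$\chi_j=\varepsilon p_j(f(j)-s)+A_j-D_j,\qquad D_1=A_R=0.\tag{9}$$

At $\varepsilon=0$ all speeds vanish, by (6). Nonexpansiveness therefore gives $|\chi_j|\le C\varepsilon$.

**Step 1: Pushes occur at rate $O(\varepsilon)$.** There is $\delta>0$ such that $\mathbf P(Z_k=z,\eta_k>\delta)\ge c$ for every site. If $S_{[a,b]}\le r$, then $\lceil r/\delta\rceil$ consecutive such steps at $b$ make the width zero. Thus

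$$\langle S_I\le r\rangle\le C_r\langle S_I=0\rangle.\tag{10}$$

Site $j+1$ can be pushed down only if $g_j\le K$. If $g_j=0$, any upward step at $j+1$ pushes $j$. Hence

$$D_{j+1}\le K\langle g_j\le K\rangle\le C\langle g_j=0\rangle\le CA_j.$$

Also $A_j\le D_j+C\varepsilon$ by (9). Induction from $D_1=0$ gives $A_j,D_j\le C\varepsilon$ for all $j$.

**Step 2: Occupation bounds.** Let $\phi$ be convex on $\mathbb R^R$ and $2$-Lipschitz for the $\ell^1$ norm. Put

$$\mathcal A\phi(y)=\mathbf E\phi(y+\xi e_Z)-\phi(y),$$

where $e_z$ is a coordinate vector and $e_0=0$. By Jensen's inequality, every site contributes a nonnegative amount to $\mathcal A\phi$. We have

$$\sum_{k\le N}\mathbf E\mathcal A\phi(y_{k-1})\le2\,\mathbf E\|y_N\|_1+2\sum_{k\le N}\mathbf E\|y_k-y_{k-1}-\xi_ke_{Z_k}\|_1.$$

Step 1 and the bound on the speeds give $\langle\mathcal A\phi\rangle\le C\varepsilon$, uniformly in $\phi$.

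For $r\ge1$, take $\phi=(r^2+g_j^2)^{1/2}$. Taylor's formula at site $j$ gives $\mathcal A\phi\ge(c/r)\mathbf 1\{g_j\le r\}$, so

$$\langle g_j\le r\rangle\le Cr\varepsilon.\tag{11}$$

Next take $\phi=(1+g_j^2+g_{j+1}^2)^{1/2}$. Its second derivatives at sites $j$ and $j+2$ are $(1+g_{j+1}^2)/\phi^3$ and $(1+g_j^2)/\phi^3$. Along a step at either site, $\phi$ grows by a factor of at most $1+K$. Thus $\mathcal A\phi\ge c/\phi$, and

$$\big\langle(1+S_I)^{-1}\big\rangle\le C\varepsilon\qquad\text{whenever }|I|\ge3.\tag{12}$$

**Step 3: Three sites are rarely close.** We claim that, for each fixed $r$,

$$\langle S_I\le r\rangle=o(\varepsilon)\qquad\text{whenever }|I|\ge3.\tag{13}$$

We use downward induction on $|I|$. Write $S=S_I$, take $r\ge K$, and let $\theta(u)=((r-u)^+)^2$. This function is nonincreasing. Consider the conditional mean change of $\theta(S)$ in one step.

- *An endpoint of $I$ is sampled.* The new width is at least $S+\eta$ at the left endpoint and $S-\eta$ at the right. By Taylor's formula, the contribution is at most $(K^2+Cr\varepsilon)\mathbf 1\{S\le2r\}$.
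- *An interior site is sampled.* The width cannot decrease. If $S=0$, it becomes $|\eta|$, and $\theta(|\eta|)-\theta(0)\le-r|\eta|$. The contribution is at most $-cr\mathbf 1\{S=0\}$.
- *A site outside $I$ is sampled.* The change is at most $r^2$. It vanishes unless $S_{I'}\le3r$ for an interval $I'$ extending $I$ by one site. Its average is $o(\varepsilon)$ by induction. This case is absent when $I=[1,R]$.

Since $\theta(S)$ is bounded, its average change is zero. By (11), the term $Cr\varepsilon\mathbf 1\{S\le2r\}$ has average $o(\varepsilon)$. Therefore

$$\langle S=0\rangle\le\frac Cr\langle S\le2r\rangle+o(\varepsilon).$$

Sum this over $r=2K,4K,\dots,2^LK$. The sum of $r^{-1}\mathbf 1\{S\le2r\}$ is at most $C/(1+S)$, uniformly in $L$. By (12),

$$L\langle S=0\rangle\le C\varepsilon+o(\varepsilon).$$

As $L$ is arbitrary, $\langle S=0\rangle=o(\varepsilon)$. Now (10) gives (13).

**Step 4: The ratio of pushes.** We show that

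$$A_j-\kappa_jD_{j+1}=o(\varepsilon).\tag{14}$$

With only sites $j,j+1$ present and $\varepsilon=0$, their gap follows the chain $g\mapsto(g-X)^+$. Call its transition operator $\mathcal K$. Give each step the reward

$$(X-g)^+\big(\mathbf 1\{Z=j+1\}-\kappa_j\mathbf 1\{Z=j\}\big),$$

which is the upward push minus $\kappa_j$ times the downward push. Let $\psi_m(g)$ be the expected reward over $m$ steps from $g$. This function is Lipschitz and vanishes for $g\ge mK$.

Every push resets the gap to zero. After the first push, the cycles between pushes are i.i.d. Their rewards are bounded and, by (8), have mean zero. Apply Wald's identity to the cycles begun by time $m$. Only the first push and one unfinished cycle are left over, and each contributes at most $C$. Kolmogorov's inequality bounds the probability of any push by time $m$. Hence

$$|\psi_m(g)|\le C\min\{1,m/g^2\}.$$

Together with (11), this gives

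$$\langle|\psi_m(g_j)|\rangle\le C\sum_{i\ge0}4^{-i}\langle g_j\le2^i\sqrt m\rangle\le C\sqrt m\,\varepsilon.\tag{15}$$

Put $\Psi=m^{-1}\sum_{l=0}^{m-1}\psi_l$. Since $\psi_{l+1}=\psi_1+\mathcal K\psi_l$,

$$\psi_1+\mathcal K\Psi-\Psi=\psi_m/m.$$

In the full walk, define

$$\Gamma_k=a_k(j)-\kappa_jd_k(j+1)+\Psi(g_j(y_k))-\Psi(g_j(y_{k-1})).$$

Then $\langle\Gamma\rangle=A_j-\kappa_jD_{j+1}$. Let $\Gamma_k^\circ$ be the same quantity for one step of the two-site chain, from the same gap and with the same $(Z_k,\xi_k)$. Its conditional mean is $\psi_m(g_j)/m$.

Both quantities vanish if $g_j>(m+1)K$. Otherwise, there are two cases.

- If the neighboring gaps (where they exist) are at least $K$, no other site can move $j$ or $j+1$. The two steps differ only in using $\eta_k$ or $\xi_k$, so $|\Gamma_k-\Gamma_k^\circ|\le C_m\varepsilon$.
- If a neighboring gap is less than $K$, some three-site interval has width at most $(m+2)K$, and $|\Gamma_k-\Gamma_k^\circ|\le C_m$.

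By (11) and (13), $\langle|\Gamma-\Gamma^\circ|\rangle=o(\varepsilon)$ for fixed $m$. Thus (15) yields

$$\limsup_{\varepsilon\downarrow0}\frac{|A_j-\kappa_jD_{j+1}|}{\varepsilon}\le\frac C{\sqrt m}.$$

Letting $m\to\infty$ proves (14).

**Step 5: Identification.** Let $\rho_j=\prod_{i<j}\kappa_i$. Multiply (9) by $\rho_j$, sum, and use (14):

$$\sum_{j\le z}\rho_j\chi_j=\varepsilon F_s(z)+\rho_zA_z+o(\varepsilon),$$

where $\rho_0A_0$ is read as zero. The left side is maximized at

$$z_\varepsilon=\#\{j:\chi_j>0\}=\#\{j:\Lambda^\varepsilon(j)>\varepsilon s\}.$$

As in Part 3 of Appendix A.1, $A_{z_\varepsilon}=0$. Since every $A_z$ is nonnegative, $F_s(z_\varepsilon)\ge\max F_s-o(1)$. There are finitely many values of $z$, so $z_\varepsilon$ maximizes $F_s$ for small $\varepsilon$.

Finally, ${\rm Iso}_\omega f$ consists of the slopes of the least concave majorant of the points $\big(\sum_{j\le z}\omega_j,\sum_{j\le z}\omega_jf(j)\big)$ (Robertson et al., 1988, Chapter 1). If $s$ is not one of these slopes, the unique maximizer of $F_s$ is $\#\{j:{\rm Iso}_\omega f(j)>s\}$. Taking $s$ just above and just below each slope proves convergence. ∎

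### A.4 Proof of Corollary 1

Delete the steps with $Z_k\notin\{j,j+1\}$, which does not change (8). Let $G$ be the expected occupation measure of $-(X_1+\dots+X_k)$ over $0\le k<\nu$. Put $\Phi(u)=\int(u-g)^+G(dg)$. Conditioning on the position before the final step gives

$$\kappa_j=\frac{p_{j+1}\,\mathbf E\Phi(\xi)}{p_j\,\mathbf E\Phi(-\xi)}.$$

**Part 1.** Symmetry gives $\kappa_j=p_{j+1}/p_j$, so $\omega_z=p_z^2/p_1$.

**Part 2.** Under uniform sampling, $X$ is $\xi$ times an independent fair sign, so $\kappa_j=\kappa$ for all $j$. For centered noise on $\{n,-1\}$,

$$\kappa=\sum_{g=0}^{n-1}\Big(1-\frac gn\Big)\frac{G\{g\}}{G\{0\}}>1.$$

Each visit to zero ends the walk with probability $1/2$, so $G\{0\}\le2$. As $n\to\infty$, the steps converge in law to those of simple random walk, whose mean time to become positive is infinite. Fatou's lemma gives $\kappa\to\infty$.

For $n=2$, the steps $\pm1$ have probability $1/3$ each, and $\pm2$ have probability $1/6$ each. A step $+1$ comes from site $j$, and $+2$ from site $j+1$. With $\lambda=-2-\sqrt3$, we have $\mathbf E\lambda^X=1$. The martingale $\lambda^{X_1+\dots+X_k}$ is bounded up to time $\nu$, so $\mathbf E\lambda^H=1$. Hence $\mathbf P(H=2)=2-\sqrt3$ and $\mathbf EH=3-\sqrt3$.

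An exit from zero by $+1$ is twice as likely as one by $+2$. Thus $\mathbf E[H;Z_\nu=j]=4-2\sqrt3$, and

$$\kappa=\frac{\sqrt3-1}{4-2\sqrt3}=\frac{1+\sqrt3}2.$$

**Parts 3 and 4.** We use the min-max formula (Robertson et al., 1988, Chapter 1):

$${\rm Iso}_\omega f(j)=\min_{a\le j}\max_{b\ge j}\frac{\sum_{z=a}^b\kappa^zf(z)}{\sum_{z=a}^b\kappa^z}.$$

As $\kappa\to\infty$, the ratio tends to $f(b)$. Theorem 2 with $f=v$ and noise $\xi/\varepsilon$ then approaches the upper bound in (6). Changing the sign of the noise replaces $\kappa$ by $1/\kappa$ and gives the lower bound.

For fixed $\kappa>1$, the sites at distance at least $d$ from $b$ carry a fraction at most $\kappa^{-d}$ of the weight. By uniform continuity of $\varphi$, the ratio is $\varphi(b/R)+o(1)$, uniformly in $a$ and $b$. This proves part 4. ∎
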